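# ONLINE LEARNING MEETS RENEWAL THEORY: HOW RANDOM MUST ADAM'S STEP SIZE BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discounted-to-nonconvex conversion explains Adam on nonsmooth nonconvex objectives, provided that every update is multiplied by an exponential random variable. We determine which other multipliers work. First, we prove a conversion theorem for arbitrary scaling laws, in which the online learner pays a switching cost determined by the renewal process of the multipliers. As a result, clip-free FTRL with a stabilizer attains the optimal $\mathcal O(\epsilon^{-7/2})$ complexity under every compactly supported density of bounded variation. This includes a uniform jitter on $[1-w,1+w]$ for arbitrarily small $w$. Second, we prove two lower bounds. The method has a dimension-free convergence guarantee if and only if the scaling law is absolutely continuous. Under uniform jitter, its error floor over polynomial horizons has exact order $\sqrt{1-\beta}/w^2$. Thus a 1% jitter on every step suffices, whereas exponential scaling on a random 99% of the steps does not.

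## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is routinely applied to objectives that are neither smooth nor convex. The online-to-nonconvex conversion (Cutkosky et al., 2023) and its discounted versions (Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024) give guarantees in this setting. An online learner chooses the increments, and a discounted Follow-the-Regularized-Leader (FTRL) learner produces a clipped form of Adam (Ahn et al., 2024).

Anonymous (n.d.) brings this theory closer to practice with clip-free FTRL. Under the hypotheses of Lemma 4.1 of that paper, the increments satisfy $\|\mathbf z_t\|\le\eta$ without clipping. The step actually taken, however, is $\rho_t\mathbf z_t$ with $\rho_t\sim\mathrm{Exp}(1)$. This multiplier is unbounded, and it lies outside $[1/2,2]$ more than half of the time. The conversion therefore discards the bound that the learner was designed to provide. We ask: *can the multiplier be kept close to one, and which laws are allowed?*

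The exponential law appears to be forced, since it is the only law satisfying the one-step identity behind the conversion. We show that the errors in this identity telescope when the learner changes its increment slowly. Our contributions are the following.

- We prove a conversion theorem for every learner and every scaling law (Theorem 4.1). It gives the optimal rate with bounded multipliers for clip-free FTRL with a stabilizer (Theorem 4.3) and for $\beta$-FTRL (Corollary 4.4).
- We characterize the admissible laws for clip-free FTRL. Every density works, while any singular component causes a fixed error under every tuning (Theorem 5.1).
- We determine the price of a jitter of width $w$. The switching cost coefficient has order $w^{-4}$, and a resonance construction shows that the algorithm really pays it (Theorem 5.3).

### 1.1 Related work

Cutkosky et al. (2023) query the gradient at a uniform point of the segment between consecutive iterates. This randomization is bounded, but it requires a second sequence of points and spans the whole step. Zhang & Cutkosky (2024) introduced exponential scaling in order to query the iterate itself. They obtained the rate $\epsilon^{-7/2}$ and a matching lower bound. Ahn & Cutkosky (2024) obtained this rate for clipped Adam, and Xie et al. (2026) studied clipped and damped variants. Liu (2026) proved an $\epsilon^{-13/2}$ bound for Adam with bias correction and exponential scaling, and identified the multiplier as a practical limitation. To our knowledge, no earlier guarantee for general Lipschitz objectives covers these methods with independent non-exponential multipliers.

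Some randomness is necessary for dimension-free guarantees (Kornowski & Shamir, 2022; Jordan et al., 2023; Kornowski, 2026). Theorem 5.1 borrows from these deterministic lower bounds the idea of planting misleading gradients on a small set. Here the set must catch random queries, possibly drawn from a law without atoms.

Our upper bound follows the Poisson-equation method of stochastic approximation (Benveniste et al., 1990). Regularity of renewal densities is classical (Stone, 1966), and we prove the quantitative form that we need. Lemma 5.2 is analogous to Madey's (1979) relation between the gain of a free-electron laser and the derivative of its emission spectrum.

## 2 PRELIMINARIES

We use the assumptions and optimality criterion of Ahn & Cutkosky (2024).

**Assumption 2.1.** *The function $F:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla F\|\le G$, and $F(\mathbf x_0)-\inf F\le\Delta$. The oracle $\mathrm{StoGrad}(\mathbf x)$ returns $\mathbf g$ with $\mathbb E\mathbf g=\nabla F(\mathbf x)$ and $\mathbb E\|\mathbf g-\nabla F(\mathbf x)\|^2\le\sigma^2$.*

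Such an $F$ satisfies the fundamental theorem of calculus along segments. We write $M^2=G^2+\sigma^2$. A *unit instance* satisfies the assumption with $G=\sigma=\Delta=1$, in any finite dimension.

**Definition 2.2** (Stationarity). *For $\lambda>0$, let*
$$\|\nabla F(\mathbf x)\|^{[\lambda]}=\inf\big\{\|\mathbb E\nabla F(\mathbf y)\|+\lambda\mathbb E\|\mathbf y-\mathbf x\|^2\big\},$$
*where the infimum is over random vectors $\mathbf y$ with mean $\mathbf x$. For a random output, put $\mathrm{Err}(\hat{\mathbf x})=\mathbb E\|\nabla F(\hat{\mathbf x})\|^{[\lambda]}$.*

**Definition 2.3** (Scaling law). *A scaling law is a probability measure $\mu$ on $(0,\infty)$ with mean one and finite second moment $\mu_2$. Its tail is $q(s)=\mu((s,\infty))\mathbf 1\{s\ge0\}$, which is a probability density.*

For $0<w\le1/2$, let $U_w$ be the uniform law on $[1-w,1+w]$. We identify densities with measures. The norm of a signed measure is $\|\nu\|=|\nu|(\mathbb R)$. Throughout, $a=1-\beta$.

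## 3 BACKGROUND: THE CONVERSION AND FTRL ALGORITHMS

### 3.1 Discounted-to-nonconvex conversion algorithm

Algorithm 1 differs from the usual conversion only in the law of $\rho_t$.

> **Algorithm 1** Conversion with scaling law $\mu$
>
> For $t=1,\dots,T$:
> 1. Receive $\mathbf z_t$ from the learner.
> 2. Set $\mathbf x_t=\mathbf x_{t-1}+\rho_t\mathbf z_t$, with $\rho_t\sim\mu$ independent of the past.
> 3. Send $\mathbf g_t=\mathrm{StoGrad}(\mathbf x_t)$ to the learner.
> 4. Set $\bar{\mathbf x}_t=\sum_{s=1}^t\pi_{t,s}\mathbf x_s$, where $\pi_{t,s}=a\beta^{t-s}/(1-\beta^t)$.
>
> Return $\bar{\mathbf x}_\tau$, with $\tau$ independent and uniform on $\{1,\dots,T\}$.

### 3.2 Online learning algorithms

*Clip-free FTRL* with stabilizer $\kappa\ge0$ starts from $\mathbf m_0=\mathbf z_1=\mathbf 0$ and $v_0=0$, and sets
$$\mathbf m_t=\beta\mathbf m_{t-1}+a\mathbf g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\|\mathbf g_t\|^2,\qquad \mathbf z_{t+1}=-\frac{\eta\,\mathbf m_t}{\sqrt{\kappa^2+v_t}}.$$
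For $\kappa=0$ and nonzero gradients, this is Algorithm 3 of Anonymous (n.d.). The stabilizer plays the role of the constant in Adam's denominator.

*$\beta$-FTRL* sets
$$W_t=\sum_{s\le t}\beta^{2(t-s)}\|\mathbf g_s\|^2,\qquad \mathbf z_{t+1}=-\mathrm{clip}_D\Big(\frac{D\,\mathbf m_t}{a\sqrt{W_t}}\Big),$$
where $\mathrm{clip}_D$ projects onto the ball of radius $D$, and $\mathbf z_{t+1}=\mathbf 0$ if $W_t=0$. Theorem 9 of Ahn & Cutkosky (2024) states that, for every loss sequence and every $\|\mathbf u\|\le D$,
$$\sum_{s\le t}\beta^{t-s}\langle\mathbf g_s,\mathbf z_s-\mathbf u\rangle\le4D\sqrt{W_t}.\tag{1}$$

## 4 CONVERSION BEYOND EXPONENTIAL SCALING

We begin with the intuition. Fix a point and an increment, and let $\varphi(s)=F(\mathbf x+s\mathbf z)$.

1. *One step.* The expected change of $F$ is $\int\varphi'q$, while the learner's expected loss is $\int\varphi'\,d\mu$. These agree for all $F$ only when $\mu=q$, that is, for $\mathrm{Exp}(1)$.
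2. *A frozen increment.* If $\mathbf z$ never changes, the queries form a renewal process on a line. For a regular law its density tends to one, so the discrepancy does not accumulate.
3. *A changing increment.* The discrepancy still to come is a linear combination of values of $F$ on that line. It is therefore Lipschitz in $\mathbf z$, even when $\nabla F$ is discontinuous.

To make this precise, call a finite signed measure $\nu$ on $\mathbb R$ a *corrector* if $\nu(\mathbb R)=1$ and its *cost* $k(\nu)=\int|s|\,|\nu|(ds)$ is finite. Its *bias* is $b(\nu)=\|\mu-\nu*q\|$. A corrector with zero bias is *exact*. For $\mathrm{Exp}(1)$, the point mass $\delta_0$ is exact and has cost zero.

### 4.1 Conversion with a switching cost

Write $\mathrm{Move}_T=\sum_{t=1}^T\|\mathbf z_t-\mathbf z_{t-1}\|$, with $\mathbf z_0=\mathbf 0$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, and let $\nu$ be a corrector with cost $k$ and bias $b$. For every learner with integrable increments,*
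$$\Big|\mathbb E[F(\mathbf x_T)-F(\mathbf x_0)]-\mathbb E\sum_{t=1}^T\langle\mathbf g_t,\mathbf z_t\rangle\Big|\le2kG\,\mathbb E\,\mathrm{Move}_T+bG\sum_{t=1}^T\mathbb E\|\mathbf z_t\|.$$

*Proof.* Define $H(\mathbf x,\mathbf z)=\int F(\mathbf x+s\mathbf z)\,\nu(ds)$. Then $H(\mathbf x,\mathbf 0)=F(\mathbf x)$, and $H$ is $kG$-Lipschitz in $\mathbf z$.

Condition on the past and put $\varphi(s)=F(\mathbf x_{t-1}+s\mathbf z_t)$. By Fubini's theorem, the conditional mean of $H(\mathbf x_t,\mathbf z_t)-H(\mathbf x_{t-1},\mathbf z_t)$ is
$$\int\nu(ds)\,\mathbb E\int_0^{\rho_t}\varphi'(s+r)\,dr=\int\varphi'\,d(\nu*q).$$
The conditional mean of $\langle\mathbf g_t,\mathbf z_t\rangle$ is $\int\varphi'\,d\mu$. The two differ by at most $bG\|\mathbf z_t\|$.

By telescoping, $\sum_t[H(\mathbf x_t,\mathbf z_t)-H(\mathbf x_{t-1},\mathbf z_t)]$ differs from $H(\mathbf x_T,\mathbf 0)-H(\mathbf x_0,\mathbf 0)$ by at most
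$$kG(\mathrm{Move}_T+\|\mathbf z_T\|)\le2kG\,\mathrm{Move}_T.\qquad\square$$

The next lemma supplies the correctors. Its proof is in Appendix A.1.

**Lemma 4.2.**

*(C.1) If $\mu$ is absolutely continuous, it has correctors of arbitrarily small bias.*

*(C.2) If $\mu$ has a compactly supported density of bounded variation, it has an exact corrector.*

*(C.3) The law $U_w$ has an exact corrector of cost at most $Cw^{-4}$, for an absolute constant $C$.*

### 4.2 Optimization guarantees for FTRL

Momentum makes the increments change slowly. For FTRL, the switching cost has the same order in $a$ as the error already present under exponential scaling.

**Theorem 4.3.** *Suppose Assumption 2.1 holds. Run Algorithm 1 with clip-free FTRL, where $\beta\in[1/2,1)$, $\beta_2\in[\beta^2,1)$ and $0<\kappa\le M$. Put $\Gamma=M/\kappa$. For a corrector with cost $k$ and bias $b$, put*
$$Q^2=M^2+kGM,\qquad \mathcal E^2=\frac{M\Delta}{\eta T}+aQ^2+b^2G^2.$$
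*Then*
$$\mathrm{Err}(\bar{\mathbf x}_\tau)\le64\Gamma^4\Big(\mathcal E+\frac G{aT}+\frac{\lambda\mu_2\eta^2}{a^2M^2}\mathcal E^2\Big).$$
*In particular, if $bG\le\epsilon\le M/2$, the error is $\mathcal O(\Gamma^4\epsilon)$ for*
$$a=\frac{\epsilon^2}{Q^2},\qquad\eta=\frac{aM}{\sqrt{\lambda\mu_2\epsilon}},\qquad T\ge Q^2\max\Big\{\frac{\Delta\sqrt{\lambda\mu_2}}{\epsilon^{7/2}},\frac G{\epsilon^3}\Big\}.\tag{2}$$

Take $\kappa=M$ and any fixed law in (C.2). The leading term is then $\mathcal O((G+\sigma)^2\Delta\lambda^{1/2}\epsilon^{-7/2})$, the order shown to be optimal by Zhang & Cutkosky (2024, Corollary 5.1). The same rate holds for $\beta$-FTRL, which has no stabilizer.

**Corollary 4.4.** *Suppose Assumption 2.1 holds and $\mu$ has an exact corrector of cost $k$. Let $\mathbf g_*$ be the first nonzero stochastic gradient, and suppose $\mathbb E\log_+(M/\|\mathbf g_*\|)\le\Lambda$, with the logarithm read as zero if there is none. For $\epsilon\le M/2$, choose*
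$$a=\frac{\epsilon^2}{(M+kG)^2},\qquad D=a\sqrt{\frac{\epsilon}{\lambda\mu_2}},\qquad T\ge\max\Big\{\frac\Delta{D\epsilon},\frac{\Lambda+a^{-1/2}}a\Big\}.$$
*Then Algorithm 1 with $\beta$-FTRL has $\mathrm{Err}(\bar{\mathbf x}_\tau)=\mathcal O(\epsilon)$.*

Both proofs are in Appendix A.2.

## 5 LOWER BOUNDS FOR CLIP-FREE FTRL

We now show that absolute continuity and the factor $w^{-4}$ are both necessary. The constructions share two observations.

First, our oracles return unit vectors. Hence their variance is at most one, and
$$\mathbf z_{t+1}=-\gamma_t\mathbf m_t,\qquad\gamma_t=\eta\big/\sqrt{\kappa^2+1-\beta_2^t},\tag{3}$$
where $\gamma_t$ is deterministic and nonincreasing.

Second, write $u$ for the first coordinate and put $\varrho=\sqrt{2/\lambda}$. For $G=1$ and $0<c\le1$,
$$\partial_uF\le-c\ \text{ on }\{\mathbf x':|u'-u|\le\varrho\}\quad\Longrightarrow\quad\|\nabla F(\mathbf x)\|^{[\lambda]}\ge c.\tag{4}$$
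Indeed, the hypothesis gives $-\partial_uF(\mathbf x')+\lambda\|\mathbf x'-\mathbf x\|^2\ge c$ for every $\mathbf x'$.

### 5.1 A singular component causes a fixed error

**Theorem 5.1.** *Let $\mu$ be a scaling law that is not absolutely continuous, and let $\lambda>0$. There is $c=c(\mu,\lambda)>0$ with the following property. For all $\eta>0$, $\beta,\beta_2\in(0,1)$, $\kappa\ge0$ and $T\ge2$, there is a unit instance on which clip-free FTRL has*
$$\mathrm{Err}(\hat{\mathbf x})\ge c\quad\text{for each }\hat{\mathbf x}\in\{\mathbf x_T,\bar{\mathbf x}_T,\bar{\mathbf x}_\tau\}.$$
*Consequently, for fixed $\kappa\in(0,1]$, the worst-case value of $\mathrm{Err}(\bar{\mathbf x}_\tau)$ over unit instances can be made arbitrarily small by tuning if and only if $\mu$ is absolutely continuous.*

In the construction, the gradient noise records which small intervals the first coordinate has visited. The function reads this record and plants a misleading slope wherever a singular step could land next.

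*Proof.* The equivalence follows from the first claim, (C.1) and Theorem 4.3. We prove the first claim with $\mathbf x_0=\mathbf 0$.

Choose a compact Lebesgue-null set $A\subset(0,\infty)$ with $\theta=\mu(A)>0$. By (3), $\|\mathbf z_t\|\le\ell_t$, where $\ell_1=0$ and $\ell_{t+1}=\gamma_t(1-\beta^t)$. Put
$$L_t=\sum_{s\le t}\ell_s,\qquad L=L_T,\qquad R=12L/\theta,\qquad r=a\gamma_T\min A,\qquad c_1=\theta/144.$$
The first coordinate of every stochastic gradient will lie in $\{0,\pm1\}$. Therefore the first coordinates of $\mathbf z_1,\dots,\mathbf z_T$ lie in a finite set $Z$ determined by the hyperparameters.

*The function.* Partition $\mathbb R$ into cells $I_j=[jh,(j+1)h)$. Let $J$ index the cells that meet $[-R,R]$. Let $j(u)$ be the index of the cell containing $u$ if $|u|\le R$, and zero otherwise.

The set of products $ZA$ is compact and null. Hence the common measure of the sets $\bar I_j+ZA$ tends to zero with $h$. For any $\alpha>0$ we can thus choose $h$ and continuous compactly supported functions $\psi_*,\psi_j:\mathbb R\to[0,1]$, each of integral at most $\alpha$, such that $\psi_*(0)=1$ and $\psi_j=1$ on $\bar I_j+ZA$.

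Fix two smooth functions with values in $[0,1]$:

- $\Psi$ on $[0,\infty)$, with $\Psi(0)=0$, $\Psi=1$ on $[1,\infty)$ and $|\Psi'|\le2$;
- $\zeta$ on $\mathbb R^J$, equal to one for $\|\mathbf y\|\le R$ and to zero for $\|\mathbf y\|\ge2R$, with $\|\nabla\zeta\|\le2/R$.

On $\mathbb R\times\mathbb R^J$, define
$$\Pi(u,\mathbf y)=\int_{-\infty}^u\Psi\Big(\psi_*(s)+\frac{\zeta(\mathbf y)}{r^2}\sum_{j\in J}y_j^2\psi_j(s)\Big)ds,\qquad F=f(u)-\frac\Pi6.$$
Here $f$ is a $C^1$ function with $|f'|\le c_1$, to be chosen below. Differentiation gives $|\partial_{y_j}\Pi|\le2\alpha r^{-2}(2\zeta|y_j|+|\partial_j\zeta|\|\mathbf y\|^2)$, and so
$$0\le\partial_u\Pi\le1,\qquad0\le\Pi\le2\alpha(1+4R^2/r^2),\qquad\|\nabla_{\mathbf y}\Pi\|\le24\alpha R/r^2.$$
These bounds do not involve $|J|$. Choose $\alpha$ so that the last two are at most one. Then $|\partial_uF|\le1/3$ and $\|\nabla_{\mathbf y}F\|\le1/6$.

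*The oracle.* Return each of the following with probability $1/3$:

- $\pm\mathbf e_u$, with a sign of mean $3\partial_uF$;
- $\pm\mathbf e_{j(u)}\in\mathbb R^J$, with a fair sign;
- a random unit vector of $\mathbb R^J$ with mean $3\nabla_{\mathbf y}F$.

This oracle is unbiased.

*The drift.* Fix $2\le t\le T$ and let $j=j(u_{t-1})$. Condition on the history just before $\mathbf g_{t-1}$ is drawn, and on a value $\rho_t\in A$. The outcomes $\mathbf g_{t-1}=\pm\mathbf e_j$ each have probability at least $1/6$. They give values of $y_{t,j}$ that differ by $2\rho_t\gamma_{t-1}a\ge2r$. Thus
$$\mathbb P(\rho_t\in A,\ |y_{t,j}|\ge r)\ge\theta/6.$$
By Markov's inequality, $\mathbb P(\max_{s\le T}\|\mathbf x_s\|>R)\le\theta/12$. Outside this event, $\rho_t\in A$ implies $u_t\in I_j+ZA$. Hence $\partial_u\Pi(\mathbf x_t)=1$ with probability at least $\theta/12$, and
$$\mathbb E\,\partial_uF(\mathbf x_t)\le c_1-\theta/72=-c_1.$$
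This also holds for $t=1$, because $\psi_*(0)=1$. By (3), $\mathbb Eu_t\ge c_1L_t$, whichever $f$ is used.

*The output.* The ratio $\ell_t/(t-1)$ is nonincreasing for $t\ge2$, so $L_t\ge Lt(t-1)/(T(T-1))$. Since both $\pi_{t,s}$ and $L_s$ increase with $s$,
$$\sum_s\pi_{t,s}L_s\ge\frac1t\sum_{s\le t}L_s\ge\frac{L(t^2-1)}{3T(T-1)}.$$
The average of the right side over $t$ is at least $L/9$. Thus all three outputs satisfy $\mathbb E\hat u\ge c_2L$, where $c_2=c_1/9$. Also $\mathbb E\hat u^2\le\mu_2L^2$, because $|\hat u|\le\sum_t\rho_t\ell_t$.

Put $C_2=4\mu_2/c_2$ and $I=[c_2L/4,C_2L]$. Values of $\hat u$ below $I$ contribute at most $c_2L/4$ to its mean, and so do values above $I$. Therefore $\mathbb P(\hat u\in I)\ge c_2/(2C_2)$.

Finally we choose $f$. Let $f'=-c_3$ on the $\varrho$-neighborhood of $I$, tapering to zero within a further unit distance. If $c_2L/8\ge\varrho+1$, let $f$ also rise by $c_1c_2L/16$ on $[0,c_2L/8]$. Otherwise $L$ is bounded in terms of $(\mu,\lambda)$, and we use no rise. Set $f'=0$ elsewhere.

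The total drop of $f$ is at most $c_3(C_2L+2\varrho+2)$. For a sufficiently small $c_3=c_3(\mu,\lambda)\le c_1$, this exceeds the rise by at most $1/2$ in both cases. Hence $F(\mathbf 0)-\inf F\le1$. By (4), $\mathrm{Err}(\hat{\mathbf x})\ge c_3c_2/(2C_2)$. $\square$

### 5.2 The exact price of a narrow jitter

A narrow jitter keeps the queries in phase with a periodic function for about $w^{-2}$ steps. The following lemma measures the force that this resonance produces.

Fix a nonzero smooth function $\chi$ supported in $[1/4,3/4]$, with $|\chi|\le1/2$. Write $\Sigma_n=\rho_1+\dots+\rho_n$ for independent $\rho_i\sim U_w$.

**Lemma 5.2.** *For all sufficiently small $w$, there are $\omega$ and $P\ge12$ with the following property. Let $S(x)=\chi(x/P)\cos(\omega x+\phi)$, with $\phi$ independent and uniform on $[0,2\pi]$. For every $X_0\in[0,3]$, the points $X_n=X_0+\Sigma_n$ satisfy*
$$\mathbb E\,\mathcal I\ge BP,\qquad\text{where }\ \mathcal I=\sum_{0\le l<n}(X_n-X_l)S(X_l)S'(X_n),\quad B=\frac{\int\chi^2}{200\,w^4}.$$

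*Proof.* The characteristic function of $U_w$ is $\hat\mu(\omega)=e^{i\omega}\sin(w\omega)/(w\omega)$. Put $\mathcal G=1/(1-\hat\mu)$. For small $w$,
$$\mathcal G(2\pi)\ge\frac6{(2\pi w)^2}>\frac{0.15}{w^2},\qquad|\mathcal G(2\pi-20w^2)|\le\frac1{|\operatorname{Im}\hat\mu(2\pi-20w^2)|}\le\frac{0.06}{w^2}.$$
By the mean value theorem, some $\omega\in[\pi,2\pi]$ has $\operatorname{Re}\mathcal G'(\omega)\ge0.0045w^{-4}$. Fix this $\omega$.

Averaging over the phase gives
$$\mathbb E_\phi S(x)S'(x+r)=\tfrac12\chi\big(\tfrac xP\big)\Big[\tfrac1P\chi'\big(\tfrac{x+r}P\big)\cos\omega r-\omega\chi\big(\tfrac{x+r}P\big)\sin\omega r\Big].\tag{5}$$
For $\psi\in\{\chi,\chi'\}$, write $\psi(v)=\int\hat\psi(\xi)e^{i\xi v}d\xi$. Since $\rho_i\ge1/2$, for $v\in[0,1]$ we have
$$\sum_{n\ge1}\mathbb E\big[\Sigma_ne^{i\omega\Sigma_n}\psi(v+\Sigma_n/P)\big]=-i\int\hat\psi(\xi)e^{i\xi v}\sum_{n\le2P}(\hat\mu^n)'(\omega+\xi/P)\,d\xi.$$
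For $|\xi|\le P$, the modulus of $\hat\mu(\omega+\xi/P)$ is bounded away from one, so the series is uniformly dominated. The range $|\xi|>P$ contributes $\mathcal O(P^2)\int_{|\xi|>P}|\hat\psi|=o(1)$. The expression therefore tends to $-i\psi(v)\mathcal G'(\omega)$ as $P\to\infty$, uniformly in $v$.

Apply this to (5), conditionally on $X_l$. At most $2P+1$ indices $l$ contribute. By the law of large numbers, $P^{-1}\mathbb E\sum_l\chi^2(X_l/P)\to\int\chi^2$, uniformly for $X_0\in[0,3]$. Consequently
$$\frac{\mathbb E\,\mathcal I}P\longrightarrow\frac\omega2\operatorname{Re}\mathcal G'(\omega)\int\chi^2>B,$$
and a large $P$ proves the lemma. $\square$

**Theorem 5.3.** *There are absolute constants $c,w_0>0$ such that, for every $w\in(0,w_0]$ and $\lambda>0$, there are $a_0,\eta_0,c_*,C_*>0$ with the following property. Suppose $\mu=U_w$, $\kappa=1$, $\beta_2\in[\beta^2,\beta]$, and*
$$a\le a_0,\qquad\eta\le\eta_0,\qquad C_*/a\le T\le e^{c_*/a}.$$
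*Then on some unit instance clip-free FTRL has*
$$\mathrm{Err}(\bar{\mathbf x}_\tau)\ge c\,\sqrt{1-\beta}\,/\,w^2.$$

For small $a$, the tuning (2) with its smallest $T$ lies in this range. By (C.3), it achieves error $\mathcal O(\sqrt a/w^2)$, so the bounds match up to absolute constants. Applying the same comparison to an arbitrary exact corrector shows that its cost is $\Omega(w^{-4})$ as $w\to0$.

*Proof.* Take $B$ and $P$ from Lemma 5.2. Constants in $\mathcal O(\cdot)$ may depend on $w$ and $\lambda$. Put
$$\epsilon=\sqrt{aB/3},\qquad\gamma=\eta/\sqrt2,\qquad\theta_t=\gamma_t/\gamma,$$
so that $1\le\theta_t\le\min\{\sqrt2,1+\beta^t\}$. The oracle returns $\nabla F\pm\sqrt{1-\|\nabla F\|^2}\,\mathbf e$ with a fair sign, where $\mathbf e$ is an extra coordinate direction on which $F$ does not depend. We start at the origin.

Suppose first that $\gamma\epsilon T<100\varrho$. Take a function of $u$ with slope $-\epsilon$ on $[-\varrho,3\gamma\epsilon T+\varrho]$, tapering to zero within unit distance. Its range has length $\mathcal O(\epsilon)\le1$ for small $a$. Every iterate has $0\le u_t\le3\gamma\epsilon T$, so (4) gives error at least $\epsilon$. From now on, assume $\gamma\epsilon T\ge100\varrho$.

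*The function.* Use the coordinates $X=u/(\gamma\epsilon)$ and $Y_j=y_j/(\gamma a)$. Fix a small $\delta=\delta(w)>0$, specified below. Starting at $X=0$, let $f$ have three sections:

- a *launch* of length $(5/a)\log(1/\delta)$, with $f'=-2$;
- a *climb* of $\lceil T/(10P)\rceil$ consecutive blocks of length $P$, with $f'=1$;
- a *descent* of length $T$, with $f'=-1/10$.

Interpolate $f'$ linearly on unit intervals between the sections, and likewise to zero outside them. Let $S_j$ be a copy of $S$ translated to block $j$, with an independent phase $\phi_j$. Let $h$ be smooth and bounded, with $|h'|\le1$ and $h(Y)=Y$ for $|Y|\le3(4P+2)^2$. Define
$$F=\gamma\epsilon^2\Big[f(X)+\frac3B\sum_jh(Y_j)S_j(X)\Big].$$
The $S_j$ have disjoint supports, so $\|\nabla F\|\le1/2+\mathcal O(\epsilon)\le1$. The climb gains at least the height lost on the descent. Hence $F(\mathbf 0)-\inf F=\mathcal O(\gamma\epsilon^2/a)=\mathcal O(\eta)\le1$ for small $\eta_0$.

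Let $-\epsilon p_t$ and $an_{t,j}$ be the $u$ and $y_j$ coordinates of $\mathbf m_t$. The dynamics are
$$\begin{aligned}X_{t+1}&=X_t+\rho_{t+1}\theta_tp_t,\qquad Y_{t+1,j}=Y_{t,j}-\rho_{t+1}\theta_tn_{t,j},\\ n_{t,j}&=\beta n_{t-1,j}+h'(Y_{t,j})S_j(X_t),\\ p_t&=p_{t-1}-a\Big[p_{t-1}+f'(X_t)+\frac3B\sum_jh(Y_{t,j})S_j'(X_t)\Big].\end{aligned}\tag{6}$$
In particular, $p_t=\mathcal O(1)$ and $p_t-p_{t-1}=\mathcal O(a)$ at all times.

*The launch.* Here $p_t=2(1-\beta^t)$, and each step in $X$ is shorter than $5$. The launch therefore ends after $\mathcal O(1/a)$ steps, at a time when $\beta^t\le\delta$. The run enters the climb with $p_t>3/2$, and $\theta_t\le1+\delta$ from then on.

*The climb.* Let $t_j$ be the first time $X_t$ reaches or passes the left end of block $j$, and put $\tilde p_j=p_{t_j-1}$. We use the same notation, with the next index, for the right end of the last block. Condition on the history up to $\mathbf x_{t_j}$, excluding $\mathbf g_{t_j}$. The phase $\phi_j$ is still uniform, and $Y_{t_j,j}=n_{t_j-1,j}=0$.

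If $\tilde p_j\ge3/4$ and $a$ is small, the block is crossed in at most $4P+1$ steps, with $p_t\ge1/2$ throughout. During the crossing $h$ acts as the identity on $Y_{t,j}$, and $|\tilde p_{j+1}-\tilde p_j|=\mathcal O(a)$.

Suppose moreover that $|\tilde p_j-1|\le\delta$. The entry offset then lies in $[0,3]$. If $p_t$, $\theta_t$ and $\beta$ were all one, the first two lines of (6) would give
$$Y_{t,j}=-\sum_{t_j\le s<t}(X_t-X_s)S_j(X_s),\qquad-\sum_tY_{t,j}S_j'(X_t)=\mathcal I.$$
These parameters are within $\mathcal O(\delta+a)$ of one, and the recursion is smooth and runs for a bounded number of steps. The actual sum is therefore $\mathcal I+\mathcal O(\delta+a)$, with $\mathcal I$ computed from the same offset, phase and multipliers. The implied constant does not depend on $\delta$.

For small $a$ we have $|p_t-1|\le2\delta$ during the crossing. By Wald's identity, the expected number of steps is at most $P/(1-2\delta)+3/2$. Lemma 5.2 and (6) now give the conditional drift
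$$\mathbb E[\tilde p_{j+1}-\tilde p_j]\ge a\big[3P-2P-3-\mathcal O(\delta+a)\big]\ge aP/2,$$
once $\delta$ and then $a_0$ are small enough.

The increments of $\tilde p_j$ are $\mathcal O(a)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we find $c'=c'(w)>0$ such that $\exp(-c'\tilde p_j/a)$ is a supermartingale while $|\tilde p_j-1|\le\delta$. A first fall below $1-\delta$ requires an excursion that starts in $[1-\delta/2,1]$ and stays in $[1-\delta,1]$ until the fall. By optional stopping, this has probability at most $e^{-c'\delta/(2a)}$ for each starting block. There are at most $T$ blocks. For small $c_*$ and $a_0$, no fall occurs with probability at least $1/2$.

*The descent.* On that event, every step on the climb has length at least $1/4$. For large $C_*$, the descent is therefore reached by time $T/2$. There $p_t-1/10$ is nonnegative and decays by the factor $\beta$ at each step.

By time $3T/4$, the run has covered at least $T/80$ of the descent. By time $T$, it has covered at most $3T/10+\mathcal O(1/a)\le T/2$. The moving average lags $X_t$ by $\mathcal O(1/a)$. Thus, for $t\ge3T/4$, its $X$ coordinate lies in the descent, at least $T/100$ from both ends.

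In the original units this margin is at least $\varrho$. By (4), $\|\nabla F(\bar{\mathbf x}_t)\|^{[\lambda]}\ge\epsilon/10$ for these $t$. The error averaged over the phases is at least $\epsilon/80$, so some fixed choice of phases proves the theorem. $\square$

## 6 DISCUSSION

The conversion does not need memoryless step sizes. Any density will do, provided the learner's increments change slowly, and momentum supplies this property. Theorem 4.1 applies equally to coordinatewise and matrix learners, once their movement is bounded. Our results have the following limitations.

- Theorem 4.3 requires a positive stabilizer, and its constant grows with $M/\kappa$. We do not prove a positive result for clip-free FTRL with $\kappa=0$. Theorem 5.1 does cover that case.
- The upper bounds concern a randomly chosen moving average, not the last iterate.
- The lower bounds use noisy oracles and dimensions that depend on the run. Within its stated range, Theorem 5.3 shows that accuracy $\epsilon$ needs momentum memory $1/(1-\beta)=\Omega(w^{-4}\epsilon^{-2})$, so a very narrow jitter is expensive. We do not prove an iteration lower bound of order $w^{-4}\epsilon^{-7/2}$ over all tunings.

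## REFERENCES

K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024. arXiv:2405.18199.

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.

Anonymous. Online learning meets Adam: The road of interpretable adaptive optimizer design. Manuscript under double-blind review, n.d.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

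G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

G. Kornowski and O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv preprint, 2022.

Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

J. M. J. Madey. Relationship between mean radiated energy, mean squared radiated energy and spontaneous power spectrum in a power series expansion of the equations of motion in a free-electron laser. *Il Nuovo Cimento B*, 50, 1979.

Yu. V. Prokhorov. A local theorem for densities. *Doklady Akademii Nauk SSSR*, 83, 1952.

C. Stone. On absolutely continuous components and renewal theory. *Annals of Mathematical Statistics*, 37, 1966.

N. Wiener. Tauberian theorems. *Annals of Mathematics*, 33, 1932.

Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

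Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024. arXiv:2405.09742.

## A TECHNICAL PROOFS

### A.1 Proofs for Section: Conversion with a switching cost

*Proof of Lemma 4.2.*

**Verifying (C.1).** We have $\hat q(0)=1$ and $\hat q(\omega)=(\hat\mu(\omega)-1)/(i\omega)$ for $\omega\ne0$. Since $\mu$ has a density, $\hat q$ has no zeros. Wiener's (1932) theorem states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R)$.

Thus, for any $b>0$, some finitely supported real measure $\nu_0$ satisfies $\|\mu-\nu_0*q\|\le b/2$. It follows that $|1-\nu_0(\mathbb R)|\le b/2$. The corrector $\nu_0+(1-\nu_0(\mathbb R))\delta_0$ has bias at most $b$.

**Verifying (C.2).** Let the density $p$ be supported in $[0,L]$. Write $p_n=p^{*n}$ and $V_n=\|p_n'\|$, where derivatives are distributional.

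Prokhorov's (1952) theorem states that normalized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. It implies $\|p_n(\cdot-s)-p_n\|\to0$ for each fixed $s$. The finite measure $p'$ has total mass zero, so dominated convergence gives
$$V_{n+1}\le\int\|p_n(\cdot-s)-p_n\|\,|p'|(ds)\longrightarrow0.$$

Choose $N\ge2$ with $\mu_2V_{N-1}\le1$, and set
$$A=p_N+\sum_{n=1}^{N-1}p_n',\qquad R=p_{N-1}*(\delta_0-q).$$
Since $q'=\delta_0-p$, we have $p_n'*q=p_n-p_{n+1}$. Hence $A*q=p*(\delta_0-R)$. Moreover,
$$\|R\|\le V_{N-1}\int sq(s)\,ds=\mu_2V_{N-1}/2\le1/2.$$
The measure $\nu=A*\sum_{j\ge0}R^{*j}$ therefore satisfies $\nu*q=p$, which also gives $\nu(\mathbb R)=1$. Both $A$ and $R$ are supported in $[0,NL]$, so
$$k(\nu)\le\|A\|\sum_{j\ge0}2^{-j}(j+1)NL\le4NL\Big(1+\sum_{n<N}V_n\Big).\tag{7}$$

**Verifying (C.3).** Convolutions of uniform densities are log-concave, hence unimodal, so $V_n=2\max p_n$. We have $V_1=1/w$. For $n\ge2$, Fourier inversion gives
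$$V_n\le\frac1{\pi w}\int\Big|\frac{\sin s}s\Big|^nds\le\frac C{w\sqrt n}.$$
We may take $N=\mathcal O(w^{-2})$, and then $\sum_{n<N}V_n=\mathcal O(w^{-2})$. Now apply (7). $\square$

### A.2 Proofs for Section: Optimization guarantees for FTRL

The following lemma adapts the averaging argument of Zhang & Cutkosky (2024) to a general scaling law.

**Lemma A.1.** *For any learner, with $\mathbf m_t=a\sum_{s\le t}\beta^{t-s}\mathbf g_s$,*
$$\mathrm{Err}(\bar{\mathbf x}_\tau)\le\mathbb E\|\mathbf m_\tau\|+\sigma\sqrt a+\frac G{aT}+\frac{2\lambda\mu_2}{a^2}\mathbb E\|\mathbf z_\tau\|^2.$$

*Proof.* In Definition 2.2, take $\mathbf y=\mathbf x_s$ with probability $\pi_{t,s}$. The vector $\sum_s\pi_{t,s}\nabla F(\mathbf x_s)$ is within $\beta^tG$ of $a\sum_s\beta^{t-s}\nabla F(\mathbf x_s)$. The latter differs from $\mathbf m_t$ by a sum of martingale differences with second moment at most $a\sigma^2$. This accounts for the first three terms.

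Let $J$ be geometric, with $\mathbb P(J=i)=a\beta^i$ for $i\ge0$. Under the weights $\pi_{t,s}$, the lag $t-s$ is stochastically smaller than $J$. By Cauchy–Schwarz,
$$\sum_s\pi_{t,s}\|\mathbf x_s-\bar{\mathbf x}_t\|^2\le\sum_s\pi_{t,s}\|\mathbf x_s-\mathbf x_t\|^2\le\sum_{r\le t}\rho_r^2\|\mathbf z_r\|^2\,\mathbb E[J\mathbf 1\{J>t-r\}].$$
Average over $t$ and use $\sum_{i\ge0}\mathbb E[J\mathbf 1\{J>i\}]=\mathbb EJ^2\le2/a^2$. $\square$

*Proof of Theorem 4.3.* Put $d_t=\sqrt{\kappa^2+v_t}$, $\Phi_t=\|\mathbf m_t\|^2/d_t$ and $\bar\Phi=\mathbb E\Phi_\tau$. Since $\beta_2\ge\beta^2$, we have $d_t\ge\beta d_{t-1}$ and $1-\beta_2\le2a$.

**Cumulative loss.** Expanding $\|\mathbf m_t\|^2$ and dividing by $d_{t-1}$ gives
$$2a\beta\frac{\langle\mathbf g_t,\mathbf m_{t-1}\rangle}{d_{t-1}}\ge\beta\Phi_t-\beta^2\Phi_{t-1}-\frac{a^2\|\mathbf g_t\|^2}\kappa.$$
Summing, and using $\Phi_0=0$ and $\beta\ge1/2$, we obtain
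$$\mathbb E\sum_t\langle\mathbf g_t,\mathbf z_t\rangle\le\eta T(-\bar\Phi/2+a\Gamma M).$$

**Movement.** We have
$$\frac{\mathbf z_t-\mathbf z_{t+1}}\eta=\frac{a\mathbf g_t}{d_t}-\frac{\mathbf m_{t-1}}{d_{t-1}}\Big(1-\frac{\beta d_{t-1}}{d_t}\Big),$$
where
$$0\le1-\frac{\beta d_{t-1}}{d_t}\le a+\frac{(d_t^2-d_{t-1}^2)_+}{d_t^2}\le a+\frac{2a\|\mathbf g_t\|^2}{\kappa^2}.$$
The conditional second moment of $\mathbf g_t$ is at most $M^2$, and $\mathbb E\|\mathbf m_{t-1}\|\le M$. Therefore $\mathbb E\,\mathrm{Move}_T\le4\Gamma^3\eta aT$.

**Conversion.** Since $\|\mathbf z_{t+1}\|^2\le\eta^2\Phi_t/\kappa$, Theorem 4.1 yields
$$\frac{\bar\Phi}2\le\frac\Delta{\eta T}+a\Gamma M+8\Gamma^3kGa+bG\sqrt{\bar\Phi/\kappa}.$$
The last term is at most $\bar\Phi/4+b^2G^2/\kappa$, so $M\bar\Phi\le32\Gamma^3\mathcal E^2$. Using $\mathbb Ed_\tau\le\sqrt2M$, we get
$$\mathbb E\|\mathbf m_\tau\|\le\sqrt{\bar\Phi\,\mathbb Ed_\tau}\le7\Gamma^{3/2}\mathcal E,\qquad\mathbb E\|\mathbf z_\tau\|^2\le32\Gamma^4\eta^2\mathcal E^2/M^2.$$
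Lemma A.1 and $\sigma\sqrt a\le\mathcal E$ prove the bound. Under (2), $\mathcal E^2\le3\epsilon^2$, and the three terms in parentheses are at most $\sqrt3\epsilon$, $\epsilon$ and $3\epsilon$. $\square$

*Proof of Corollary 4.4.* Put $A_t=\sum_{s\le t}\beta^{t-s}\langle\mathbf g_s,\mathbf z_s\rangle$. Then $\sum_{t\le T}\langle\mathbf g_t,\mathbf z_t\rangle=a\sum_{t\le T}A_t+\beta A_T$. By (1), $A_t\le4D\sqrt{W_t}-D\|\mathbf m_t\|/a$. Since $\mathbb EW_t\le M^2/a$ and $aT\ge1$,
$$\mathbb E\sum_t\langle\mathbf g_t,\mathbf z_t\rangle\le DT\big(8M\sqrt a-\mathbb E\|\mathbf m_\tau\|\big).$$

Put $r_t=\|\mathbf g_t\|^2/W_t$ and $\boldsymbol\zeta_t=\mathbf m_t/(a\sqrt{W_t})$, with $0/0=0$. Then
$$\boldsymbol\zeta_t=\sqrt{1-r_t}\,\boldsymbol\zeta_{t-1}+\mathbf g_t/\sqrt{W_t}.$$
Clipping is nonexpansive, and $\|\mathrm{clip}_1(c\boldsymbol\zeta)-\mathrm{clip}_1(\boldsymbol\zeta)\|\le1-c$ for $c\in[0,1]$. Hence $\|\mathbf z_{t+1}-\mathbf z_t\|\le2D\sqrt{r_t}$.

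After the first nonzero gradient, $r_t\le\log(W_t/(\beta^2W_{t-1}))$. Telescoping and Jensen's inequality give
$$\mathbb E\sum_{t\le T}r_t\le1+2\Lambda+\log(1+1/a)+4aT=\mathcal O(aT).$$
By Cauchy–Schwarz, $\mathbb E\,\mathrm{Move}_T=\mathcal O(DT\sqrt a)$. Theorem 4.1 now gives
$$\mathbb E\|\mathbf m_\tau\|\le\frac\Delta{DT}+\mathcal O\big((M+kG)\sqrt a\big)=\mathcal O(\epsilon).$$
Lemma A.1, with $\|\mathbf z_t\|\le D$, completes the proof. $\square$
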